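\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The sample size required by the balance heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the pool of proposals for multiple importance sampling is very large, one may select $N$ of them at random, draw a point from each, and estimate a normalising constant with the balance heuristic. We determine how large $N$ has to be. The answer is the one known for ordinary importance sampling, with the proposal replaced by a capped mixture, in which every density is truncated at the height of the target before averaging. The same sample size is necessary, for each individual target and pool, for any non-negative estimator that stays unbiased when the target and the selection probabilities change. In high dimensions its growth rate is a conditional Chernoff information, which agrees with the rate of the Rao-Blackwellized estimator on one side of a phase transition. The best selection of proposals is given by a rate--distortion problem. Finally, we find the optimal sample size when a downward bias is permitted. Bias can reduce it to about its square root, and never further.
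\end{abstract}

\section{Introduction}

An importance sampling estimate of a normalising constant is unbiased for every sample size, yet with too few points it is nearly always much too small. The variance is a poor guide to when this stops happening, since it may be dominated by events that are never observed. For a target $\pi$ and a single proposal $q$ the matter was settled by \citet{CD}. If $\log(\pi/q)$ is concentrated under $\pi$, then about $\exp D(\pi\|q)$ points are necessary and sufficient, where $D$ is the Kullback--Leibler divergence.

With several proposals, the standard estimator is the balance heuristic of \citet{VG}. \citet{ME} study it when the proposals are selected at random from a pool that is too large to sum over, so that each point is weighted against the selected proposals only. This scheme also appears in the classification of \citet{Elvira}, and is used in rendering as stochastic multiple importance sampling \citep{West}. The guarantees in this literature concern the variance. \citet{VG} show that the balance heuristic is within an additive term of the best weight functions, which were later identified by \citet{Konda}. For proposal densities bounded away from zero and infinity, \citet{ME} bound the difference between its variance and that of the Rao-Blackwellized estimator, which uses the mixture of the whole pool. These results do not locate the sample size at which the estimator starts to work. Nor does the theorem of \citet{CD} give the answer directly, because the mixture in the denominator is random and changes with the sample size.

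We find that sample size, and ask whether another use of the same draws could do with fewer. If proposal $q_l$ is selected with probability $\alpha(l)$, the logarithm of the sample size is
\[
E_{X\sim\pi}\log\frac{\pi(X)}{\sum_l\alpha(l)\min\{q_l(X),\pi(X)\}},
\]
up to the fluctuations of the variable being averaged. The balance heuristic makes no use of $\alpha$, and it is optimal among non-negative estimators whose unbiasedness does not depend on knowing $\alpha$. This holds for each target and pool separately, through an inequality with leading constant one. We also solve the problem for estimators that may be biased downwards. For product models in dimension $d$ the required sample sizes are $\exp\{dC_\theta+o(d)\}$, with
\begin{equation}\label{eq:Ctheta}
C_\theta=\inf_{\eta:\,\eta_X=\pi}\max\left\{D(\eta_L\|\alpha)+\theta I(\eta),\;D(\eta\|\bar q)\right\}.
\end{equation}
Here $\bar q$ is the joint proposal for a point and its label, and $\eta$ ranges over joint laws with marginals $\eta_X,\eta_L$ and mutual information $I(\eta)$. The Rao-Blackwellized estimator has $\theta=0$, the balance heuristic has $\theta=1$, and the best downward-biased estimator has $\theta=1/2$.

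Several ideas are borrowed. The truncation arguments go back to \citet{CD}, and we use the uniqueness of symmetric unbiased estimators from \citet{Halmos}. The high-dimensional analysis adapts tools from lossy compression, namely the generalised equipartition property \citep{DK} and the converse based on tilted information \citep{Csiszar,KV}. Random mixtures are also the subject of soft covering \citep{Wyner}. The closest variant is that of \citet{LCV}, who ask when the mixture lies below a multiple of the target; we need the opposite inequality. Our bound for biased estimators develops the birthday argument by which \citet{MS} showed that $N$ observations cannot certify a mutual information much above $2\log N$. To obtain matching bounds for every target and pool, we let their construction depend on the label and optimise it by duality.

Section~\ref{sec:BH} treats the balance heuristic, its optimality and the choice of proposals. Section~\ref{sec:bias} deals with biased estimators, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are collected in Appendix~1.

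\section{The balance heuristic and its sample size}\label{sec:BH}

\subsection{Overview of the estimators}

Let $\pi=\tilde\pi/Z$ be a probability density with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. The pool consists of strictly positive probability densities $q_l$, $l\in\mathcal L$, jointly measurable in $(x,l)$, and $\alpha$ is a distribution on $\mathcal L$. Both spaces are standard Borel, so the pool may be finite or continuous. We use the same symbol for a density and its distribution, and write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.

The sample consists of $N$ independent pairs with $L_n\sim\alpha$ and $X_n\mid L_n\sim q_{L_n}$. The law of one pair is $\bar q$, and $X_n$ has density $\psi(x)=\int q_l(x)\alpha(dl)$. The balance heuristic and Rao-Blackwellized estimators are
\[
\Zh_{BH}=\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\sum_{m=1}^Nq_{L_m}(X_n)},\qquad
\Zh_{RB}=\frac1N\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\psi(X_n)}.
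\]

By an \emph{estimator} we mean any non-negative measurable function of $\{(X_n,L_n,\tilde\pi(X_n))\}_{n=1}^N$ and an independent random seed. It may use the entire pool and unlimited computation. It may even be designed for the particular pair $(\tilde\pi,\alpha)$ at which we assess it. We call it \emph{unbiased} if its mean is $\int\tilde\pi'd\mu$ whenever it is run with a non-negative integrable function $\tilde\pi'$ and a label distribution $\alpha'$ in place of $\tilde\pi$ and $\alpha$. The balance heuristic has this property. The Rao-Blackwellized estimator, with $\psi$ held fixed, generally does not.

We measure accuracy by the expected relative shortfall
\[
\err(\Zh)=E\bigl(1-\Zh/Z\bigr)_+\in[0,1].
\]
It equals $\frac12E|\Zh/Z-1|$ when $E\Zh=Z$, and it tends to one precisely when $\Zh/Z\to0$ in probability. For the balance heuristic it is also the total variation distance between $\bar q^{\otimes N}$ and the extended target of \citet{ME}, whose density with respect to $\bar q^{\otimes N}$ is $\Zh_{BH}/Z$.

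\subsection{The capped mixture}

Define the capped mixture, and the part of the target that it covers at level $t>0$, by
\begin{equation}\label{eq:cap}
\psi_\wedge(x)=\int\{q_l(x)\wedge\pi(x)\}\,\alpha(dl),\qquad
G(t)=\int\pi\wedge(t\psi_\wedge)\,d\mu.
\end{equation}
The reason for the cap is that the balance heuristic needs the sum of the selected densities to exceed $\pi$. A rarely selected proposal that is far above $\pi$ at $x$ may dominate $\psi(x)$, but its extra height does not compensate for the runs in which it is absent. The following two results, proved in Appendix~1, require no further assumptions.

\begin{theorem}\label{thm:upper}
For every $N\geq1$ and $t>0$,
\[
E\bigl\{G(t)-\Zh_{BH}/Z\bigr\}_+\leq\sqrt{t/N},
\qquad\text{and hence}\qquad
\err(\Zh_{BH})\leq1-G(t)+\sqrt{t/N}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Every unbiased estimator $\Zh$ based on $N$ pairs satisfies $\err(\Zh)\geq1-G(N)$. Consequently the balance heuristic based on $M$ pairs satisfies
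\begin{equation}\label{eq:oracle}
\err(\Zh_{BH})\leq\err(\Zh)+\sqrt{N/M}.
\end{equation}
\end{theorem}

Whatever accuracy an unbiased competitor reaches with $N$ points, the balance heuristic therefore reaches to within $\varepsilon$ with $\lceil N/\varepsilon^2\rceil$ points, for any target, pool and dimension. To read off the sample size, let $V=\log\{\pi(X)/\psi_\wedge(X)\}$ with $X\sim\pi$. Since $G(t)=E(1\wedge te^{-V})$, the theorems give, for every $u>0$,
\[
P(V>\log N+u)-e^{-u}\leq\err(\Zh_{BH})\leq P(V>\log N-u)+e^{-u/2}.
\]
When $V$ is concentrated there is thus a cut-off at $\log N\approx EV$, which is the formula in the introduction.

\begin{remark}
For a finite pool, Theorem~\ref{thm:lower} only needs unbiasedness for $\alpha'$ in a non-empty open subset of the simplex. The advantage of the Rao-Blackwellized estimator is lost as soon as exact unbiasedness has to survive an arbitrarily small uncertainty about $\alpha$.
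\end{remark}

\subsection{High dimensions}\label{sec:high}

We now take the target $\pi^{\otimes d}$, the proposals $q_{l^{(1)}}\otimes\dots\otimes q_{l^{(d)}}$ indexed by $\mathcal L^d$, and the label distribution $\alpha^{\otimes d}$. The symbols $\pi,q_l,\alpha,\psi,\bar q$ refer here to one coordinate. Suppose that $\pi>0$ and that no proposal coincides with $\pi$ as a distribution. For $s\in[0,1]$ put
\[
\ell(x,l)=\log\frac{q_l(x)}{\pi(x)},\qquad
\Lambda_s(x)=\log\int e^{s\ell(x,l)}\alpha(dl),\qquad
\Lambda(s)=E_{X\sim\pi}\Lambda_s(X),
\]
and let $\eta_s$ have density $e^{s\ell(x,l)-\Lambda_s(x)}$ with respect to $\pi\otimes\alpha$. We assume that
\begin{equation}\label{eq:moment}
E_{X\sim\pi}\sup_{0\leq s\leq1}E_{\eta_s}\bigl(\ell^2\mid X\bigr)<\infty.
\end{equation}
For a finite pool this holds as soon as every $\ell(\cdot,l)$ belongs to $L^2(\pi)$.

By dominated convergence $\Lambda$ is continuously differentiable, with $\Lambda'(s)=E_{\eta_s}\ell$. Moreover $\Lambda(0)=0$ and $\Lambda'(0)=-\int D(\pi\|q_l)\alpha(dl)<0$. The function $\Lambda$ is affine if $\ell$ is almost surely a function of $x$ alone, and strictly convex otherwise. It therefore has a unique minimiser $s_*\in(0,1]$. Set
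\[
C=-\Lambda(s_*),\qquad\sigma^2=\var_{X\sim\pi}\Lambda_{s_*}(X).
\]
The constant $C$ is the Chernoff information between $\pi\otimes\alpha$ and $\bar q$, computed conditionally on $X\sim\pi$. Below, $\Phi$ is the standard normal distribution function. When $\sigma=0$ we require $c\neq0$ and read $\Phi(c/\sigma)$ as $\ind(c>0)$.

\begin{theorem}\label{thm:clt}
Let $d\to\infty$ with $\log N=dC+c\sqrt d+o(\sqrt d)$. Then
\[
\Zh_{BH}/Z\longrightarrow\Phi(c/\sigma)\quad\text{in probability},
\]
and every sequence of unbiased estimators satisfies $\liminf\err(\Zh)\geq1-\Phi(c/\sigma)$.
\end{theorem}

The balance heuristic is thus asymptotically optimal throughout the critical window. Inside the window it settles on a wrong value, so agreement between independent runs is no evidence of convergence. The next result compares $C$ with the exponent $D(\pi\|\psi)$ of the Rao-Blackwellized estimator.

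\begin{proposition}\label{prop:var}
We have
\[
C=\min_{\eta:\,\eta_X=\pi}\max\{D(\eta\|\pi\otimes\alpha),\,D(\eta\|\bar q)\}\geq D(\pi\|\psi),
\]
and the minimum is attained at $\eta_{s_*}$. Equality holds on the right if and only if $\Lambda'(1)\leq0$, or equivalently $D(\eta_1\|\pi\otimes\alpha)\leq D(\pi\|\psi)$.
\end{proposition}

Under $\eta_1$ the point follows $\pi$ and the label follows its conditional law under $\bar q$. Summing over the whole pool therefore brings no exponential gain as long as the information that a point carries about its label is at most the divergence between $\pi$ and $\psi$. Beyond that threshold it always does.

\begin{example}[Running example]
Let $\pi=\mathcal N(0,1)$, $q_l=\mathcal N(l,v)$ with $v\neq1$, and $\alpha=\mathcal N(0,a)$. Under $\eta_s$ the label is conditionally Gaussian with mean $sax/(v+sa)$ and variance at most $a$, so \eqref{eq:moment} holds. Gaussian integration gives
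\begin{equation}\label{eq:gauss}
\int q_l(x)^s\alpha(dl)=(2\pi v)^{-s/2}\Bigl(1+\frac{sa}v\Bigr)^{-1/2}\exp\Bigl\{-\frac{sx^2}{2(v+sa)}\Bigr\},
\end{equation}
where $2\pi$ is the numerical constant, and so
\[
-2\Lambda(s)=s\log v+\log\Bigl(1+\frac{sa}v\Bigr)+\frac s{v+sa}-s.
\]
Take $v=2$, the proposal variance in the experiments of \citet{ME}. With $y=1/(2+a)$ we get $-2\Lambda'(1)=\log2-2y(1-y)>0$, so the two estimators have the same exponent for every $a$. Now take $v=1/4$ and $a=3/4$. Then $\psi=\pi$ and $\Zh_{RB}$ is exact with one point, whereas $s_*\approx0.356$ and $C\approx0.283$. This is still well below the soft covering rate $I(\bar q)=\log2\approx0.693$, at which the mixture of the selected proposals approximates the target.
\end{example}

\subsection{Choosing the proposals}

For the Rao-Blackwellized estimator one would choose $\alpha$ to minimise $D(\pi\|\psi)$, a criterion familiar from adaptive importance sampling \citep{Douc}. The balance heuristic calls for a different choice, described by the condition
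\begin{equation}\label{eq:kkt}
E_{X\sim\pi}\exp\{s_*\ell(X,l)-\Lambda_{s_*}(X)\}\leq1\qquad\text{for every }l\in\mathcal L.
\end{equation}
Let $R(y)=\inf\{I(\eta):\eta_X=\pi,\ E_\eta(-\ell)\leq y\}$ be the rate--distortion function of $\pi$ for the distortion $-\ell$.

\begin{theorem}\label{thm:design}
In the setting of Section~\ref{sec:high}, suppose that $\alpha$ satisfies \eqref{eq:kkt}.
\begin{itemize}
\item[(a)] Its exponent is $C=\min_{y\geq0}\{R(y)+y\}$.
\item[(b)] Let $N$ be as in Theorem~\ref{thm:clt}. Fix any $N$ labels in $\mathcal L^d$, with repetitions allowed, and draw one point from each. Any estimator whose mean with these labels is at most $\int\tilde\pi'$ for every $\tilde\pi'$ has error at least $1-\Phi(c/\sigma)-o(1)$, uniformly in the labels and the estimator.
\end{itemize}
If the pool is finite and every $\ell(\cdot,l)$ belongs to $L^2(\pi)$, such an $\alpha$ exists.
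\end{theorem}

Part (b) covers every choice of proposals, of numbers of draws and of non-negative weight functions made before sampling. By Theorem~\ref{thm:clt}, none of them improves on independent labels from $\alpha^{\otimes d}$ combined by the balance heuristic, even in the term of order $\sqrt d$.

\begin{example}[Running example continued]
Let $v<1$, put $u=v(1-\log v)\in(v,1)$, and choose $a=1-u$. At $s=v/u$ we have $v+sa=s$, and then $-2\Lambda'(s)=\log v+1/s-1=0$. Hence $s_*=v/u$. The function in \eqref{eq:gauss} is now proportional to the target, so the left side of \eqref{eq:kkt} is a constant multiple of $\int q_l^{s_*}d\mu$ and does not depend on $l$. Its average under $\alpha$ is one, which verifies \eqref{eq:kkt}. Substitution gives $C=\frac12\log(1/u)$, and $\Lambda_{s_*}(x)+(1-s_*)x^2/2$ is constant. Therefore the least number of Gaussian proposals of covariance $vI_d$ that achieves error $\varepsilon\in(0,1)$, however their centres are placed, satisfies
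\[
\log N=\frac d2\log\frac1{v(1-\log v)}+\frac{-\log v}{1-\log v}\sqrt{\frac d2}\;\Phi^{-1}(1-\varepsilon)+o(\sqrt d).
\]
For $v=1/4$ we obtain $a\approx0.403$ and $C\approx0.258$. In general $a<1-v$, so the best mixture for the balance heuristic is narrower than the target.
\end{example}

\section{Estimators with a downward bias}\label{sec:bias}

\subsection{Motivation}

Exact unbiasedness is what pseudo-marginal algorithms require \citep{AR}. For a stochastic lower bound on $\log Z$ it is enough that $E\Zh\leq Z$. Such bounds are used in semi-implicit variational inference \citep{YZ}, where the label distribution can be sampled but not evaluated. We call an estimator \emph{conservative} if its mean is at most $\int\tilde\pi'd\mu$ for every $\tilde\pi'$ and $\alpha'$. For these estimators $\err(\Zh)\leq E|\Zh/Z-1|\leq2\err(\Zh)$.

To see what can be gained, fix functions $r_l(x)\geq0$ and consider
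\[
\frac1N\sum_{n=1}^N\frac{\tilde\pi(X_n)\,r_{L_n}(X_n)}{q_{L_n}(X_n)}.
\]
This is the auxiliary-variable estimator of \citet[Section~3]{ME}, with auxiliary measure $r_l(x)\alpha(dl)$. Its mean is $\int\tilde\pi\rho\,d\mu$, where $\rho(x)=\int r_l(x)\alpha(dl)$, so the danger is that a change in $\alpha$ makes $\rho$ large. The balance heuristic prevents this at each $x$ separately, by normalising with $N$ labels. A conservative estimator can instead check the single number $E_\pi\rho^2$, for which about $N^2$ pairs of labels are available. We show that this is the only gain to be had.

\subsection{General framework: three norms}

Let $\|\cdot\|_p$ denote the norm of $L^p(\pi)$, and let $m(r)=\int\|r_l\|_1\alpha(dl)$. For $t\geq1$, define $G_p(t)$ as the supremum of $m(r)$ over measurable $r\geq0$ such that, for all $x$ and $l$,
\begin{equation}\label{eq:Gp}
\int r_k(x)\alpha(dk)\leq1,\qquad\pi(x)r_l(x)\leq tq_l(x),\qquad\|r_l\|_p\leq t.
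\end{equation}
For $p=1$ the last constraint follows from the second. Maximising at each $x$ gives
\[
G_1(t)=\int\pi\wedge(t\psi)\,d\mu,\qquad G_\infty(t)=G(t).
\]
Thus $p=\infty$ describes the balance heuristic. Theorems~\ref{thm:upper} and~\ref{thm:lower}, applied to the pool $\{\psi\}$, show that $p=1$ describes the Rao-Blackwellized estimator. The next result shows that $p=2$ describes conservative estimators. Its proof is in Appendix~1.

\begin{theorem}\label{thm:cons}
Fix any target, pool and label distribution, and let $N,t\geq1$.
\begin{itemize}
\item[(a)] Every conservative estimator satisfies $\err(\Zh)\geq1-G_2(t)-5N/t$.
\item[(b)] Some conservative estimator satisfies $\err(\Zh)\leq1-G_2(t)+14(t/N)^{1/3}$.
\item[(c)] If $\Zh$ is conservative and $0<\varepsilon\leq1$, the balance heuristic based on $M\geq25N^2/\varepsilon^5$ pairs satisfies $\err(\Zh_{BH})\leq\err(\Zh)+3\varepsilon$.
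\end{itemize}
\end{theorem}

\begin{remark}
The estimator in (b) is conservative for all inputs, but it is tuned to $(\pi,\alpha)$. Its purpose is to show that (a) is sharp, and we do not propose it as an algorithm. The same tuning is allowed in Theorem~\ref{thm:lower}, so any gap between $G_2$ and $G_\infty$ is due to exact unbiasedness alone.
\end{remark}

In the product setting the three norms lead to the three exponents in \eqref{eq:Ctheta}.

\begin{theorem}\label{thm:half}
In the setting of Section~\ref{sec:high}, we have $C_0=D(\pi\|\psi)$ and $C_1=C$. Suppose that $d^{-1}\log N\to\beta$. If $\beta>C_{1/2}$, some sequence of conservative estimators has error tending to zero. If $\beta<C_{1/2}$, every such sequence has error tending to one. Furthermore, $C_{1/2}<C_1$ whenever $C_0<C_1$.
\end{theorem}

A bias therefore gives an exponential saving in exactly those problems where the balance heuristic falls behind the Rao-Blackwellized estimator.

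\begin{example}[Running example continued]
For $v=1/4$ and $a=3/4$, take in \eqref{eq:Ctheta} the centred Gaussian $\eta$ with label variance $0.675$ and correlation $0.71$. This gives $C_{1/2}<0.18$, compared with $C_1\approx0.283$. More generally, let $a=1-v$. The choice $\eta=\bar q$ gives $C_{1/2}\leq\frac14\log(1/v)$, while $C_1\geq-\frac12\log\{v(1-\log v)\}$ by the previous example. Since $C_1\leq2C_{1/2}$ by \eqref{eq:Ctheta}, the ratio $C_1/C_{1/2}$ tends to $2$ as $v\to0$. The power of $N$ in Theorem~\ref{thm:cons}(c) therefore cannot be lowered.
\end{example}

\section{Discussion}\label{sec:disc}

With randomly selected proposals there are two obstacles to estimating $Z$. The sample must reach the region where the target lives, and it must contain enough labels to justify the weights used there. Knowledge of $\alpha$ removes the second obstacle. Without it, the balance heuristic overcomes both as early as any unbiased estimator can, and a downward bias halves the contribution of the mutual information to the second.

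The results have a definite scope. We count draws, and not evaluations of proposal densities. The lower bounds concern non-negative estimators that evaluate the target only at the sampled points, so they do not cover signed control variates or annealing with Metropolis--Hastings moves. They identify the onset of accuracy, and leave room for variance reduction at larger sample sizes. Finally, the capped mixture involves the normalised target, as does the divergence of \citet{CD}, so it cannot serve directly as a diagnostic. We do not know whether the performance in Theorem~\ref{thm:cons}(b) can be attained without tuning.

\appendix
\section*{Appendix 1: Proofs}

We use one elementary bound repeatedly. If $W$ is a sum of independent variables with values in $[0,\delta]$ and $EW\leq1$, then $\var W\leq\delta$, and so
\begin{equation}\label{eq:basic}
E(EW-W)_+=\tfrac12E|W-EW|\leq\tfrac12\sqrt\delta.
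\end{equation}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $\delta=t/N$ and $S=\sum_mq_{L_m}$, and put
\[
Y=\sum_{n=1}^N\Bigl\{\frac{\pi(X_n)}{S(X_n)}\wedge\delta\Bigr\}\leq\frac{\Zh_{BH}}Z,\qquad
\bar Y=E(Y\mid L_{1:N})=\int\pi\wedge(\delta S)\,d\mu\leq1.
\]
Applying \eqref{eq:basic} conditionally on the labels gives $E(\bar Y-Y)_+\leq\sqrt\delta/2$.

For $x$ with $\pi(x)>0$, write $\kappa(x)=\psi_\wedge(x)/\pi(x)$ and
\[
W_x=\frac\delta{\max\{1,t\kappa(x)\}}\sum_{m=1}^N\Bigl\{1\wedge\frac{q_{L_m}(x)}{\pi(x)}\Bigr\}\leq\frac{\delta S(x)}{\pi(x)}.
\]
Then $EW_x=1\wedge t\kappa(x)\leq1$, and therefore
\[
G(t)-\bar Y\leq\int\{EW_x-(1\wedge W_x)\}\,\pi(dx)\leq\int(EW_x-W_x)_+\,\pi(dx).
\]
By \eqref{eq:basic} the right side has mean at most $\sqrt\delta/2$. Adding the two bounds proves the first claim. The second follows from $(1-y)_+\leq1-G(t)+\{G(t)-y\}_+$.
\end{proof}

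\subsection*{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:hit}
Let the pairs be generated from a fixed law under which $X_n$ has density $p_n$. Suppose that, under this law, an estimator has mean at most $\int\tilde\pi'd\mu$ for every $\tilde\pi'$. Then, with $S=\sum_np_n$,
\[
1-\err(\Zh)=E\bigl\{1\wedge(\Zh/Z)\bigr\}\leq\int\pi\wedge S\,d\mu.
\]
\end{lemma}
\begin{proof}
Let $A=\{\pi>S\}$ and let $H$ be the event that some $X_n$ lies in $A$. Let $\Zh'$ be the output for $\tilde\pi'=\tilde\pi\ind_{A^c}$, computed from the same pairs and seed. Outside $H$ we have $\Zh=\Zh'$. Since $\Zh'\geq0$,
\[
E\bigl\{1\wedge(\Zh/Z)\bigr\}\leq P(H)+E\Zh'/Z\leq\int_AS\,d\mu+\int_{A^c}\pi\,d\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem]
Permuting the pairs uniformly at random before applying the estimator does not change its law. We may therefore assume that $g(l_{1:N})=E(\Zh\mid L_{1:N}=l_{1:N})$ is symmetric for every $\tilde\pi'$. Write $Z'=\int\tilde\pi'd\mu$ and fix a finite set $\mathcal L_0\subseteq\mathcal L$. Unbiasedness implies that $g$ is finite on $\mathcal L_0^N$ and that
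\[
\sum_{l_{1:N}\in\mathcal L_0^N}\{g(l_{1:N})-Z'\}\prod_{n=1}^N\alpha'(l_n)=0
\]
for every distribution $\alpha'$ on $\mathcal L_0$. A homogeneous polynomial that vanishes on a non-empty open subset of the simplex is identically zero. By symmetry, each coefficient of this one is a positive multiple of a value of $g-Z'$. Hence $g\equiv Z'$, so the estimator is unbiased for every fixed sequence of labels.

Lemma~\ref{lem:hit} can now be applied conditionally on the labels. Since $\pi\wedge\sum_mq_{L_m}=\pi\wedge\sum_m(q_{L_m}\wedge\pi)$, Jensen's inequality gives
\[
1-\err(\Zh)\leq\int E\Bigl\{\pi\wedge\sum_m(q_{L_m}\wedge\pi)\Bigr\}d\mu\leq\int\pi\wedge(N\psi_\wedge)\,d\mu=G(N).
\]
Theorem~\ref{thm:upper}, with $M$ pairs and $t=N$, then yields \eqref{eq:oracle}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:clt}}
\begin{proof}
Write $s=s_*$, let $(X^{(i)},L^{(i)})$, $i\geq1$, be independent with law $\eta_s$, and set
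\[
X=(X^{(1)},\dots,X^{(d)}),\qquad
\Gamma(X)=-\sum_{i=1}^d\Lambda_s(X^{(i)}),\qquad
W=\sum_{i=1}^d\ell(X^{(i)},L^{(i)}).
\]
Then $X\sim\pi^{\otimes d}$. By a change of measure on the labels, the ratio of the capped mixture to the target in dimension $d$ is
\[
\kappa_d(X)=e^{-\Gamma(X)}Q_d,\qquad Q_d=E\bigl\{e^{-sW}\wedge e^{(1-s)W}\mid X\bigr\}\leq1.
\]
We claim that $d^{-1/2}\log Q_d\to0$ in probability. Note that $\Lambda'(s)\leq0$, as $s>0$ is a minimiser.

If $\Lambda'(s)<0$, then $s=1$ and $Q_d\geq P(W\leq0\mid X)$. This tends to one in probability by the law of large numbers.

If $\Lambda'(s)=0$, then $\Lambda$ is not affine, so $\tau^2=E\var_{\eta_s}(\ell\mid X^{(1)})$ is positive. It is finite by \eqref{eq:moment}. The variable $B_d=d^{-1/2}E(W\mid X)$ has mean zero and bounded variance. Given the points, $W-E(W\mid X)$ is a sum of independent centred terms. The strong law, applied to their conditional second moments and to the parts of those moments beyond each fixed level, shows that almost surely the average variance tends to $\tau^2$ and Lindeberg's condition holds. Hence, for every $\varepsilon>0$,
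\[
P\bigl(|W|\leq\varepsilon\sqrt d\mid X\bigr)
=\Phi\Bigl(\frac{\varepsilon-B_d}\tau\Bigr)-\Phi\Bigl(\frac{-\varepsilon-B_d}\tau\Bigr)+o(1)
\quad\text{almost surely}.
\]
As $B_d$ is tight, the logarithm of this probability is tight. The claim follows because $Q_d\geq e^{-\varepsilon\sqrt d}P(|W|\leq\varepsilon\sqrt d\mid X)$ and $\varepsilon$ is arbitrary.

The central limit theorem for $\Gamma(X)$ now shows that $\{-\log\kappa_d(X)-dC\}/\sqrt d$ converges in law to $\mathcal N(0,\sigma^2)$. Since $G(t)=E\{1\wedge t\kappa_d(X)\}$, both $G(N)$ and $G(N/d)$ tend to $p=\Phi(c/\sigma)$. The bound for unbiased estimators follows from Theorem~\ref{thm:lower}.

Let $Y=1\wedge(\Zh_{BH}/Z)$. Theorem~\ref{thm:upper} with $t=N/d$ gives $E(p-Y)_+\to0$, and Theorem~\ref{thm:lower} gives $\limsup EY\leq p$. Thus $E|Y-p|\to0$, which proves the result if $p<1$. If $p=1$, use $E|\Zh_{BH}/Z-1|=2(1-EY)$.
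\end{proof}

\subsection*{Proof of Proposition \ref{prop:var}}
\begin{proof}
Let $\eta_X=\pi$ and suppose that both divergences are finite. Then $\ell$ is $\eta$-integrable and $D(\eta\|\bar q)=D(\eta\|\pi\otimes\alpha)-E_\eta\ell$. Therefore
\[
(1-s_*)D(\eta\|\pi\otimes\alpha)+s_*D(\eta\|\bar q)=D(\eta\|\eta_{s_*})+C\geq C.
\]
At $\eta=\eta_{s_*}$ the two divergences equal $C+s_*\Lambda'(s_*)$ and $C-(1-s_*)\Lambda'(s_*)$. Their maximum is $C$, because either $\Lambda'(s_*)=0$, or $s_*=1$ and $\Lambda'(1)<0$. Finally, $-\Lambda(1)=D(\pi\|\psi)$ and $\Lambda'(1)=D(\eta_1\|\pi\otimes\alpha)-D(\pi\|\psi)$. By convexity, $\Lambda$ is minimised at $1$ if and only if $\Lambda'(1)\leq0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:design}}
\begin{proof}
(a) Write $s=s_*$. Suppose that $\eta_X=\pi$, $I(\eta)<\infty$ and $E_\eta(-\ell)\leq y$, with $y\geq0$. The inequality $E_\eta f\leq D(\eta\|\nu)+\log E_\nu e^f$, with $\nu=\pi\otimes\eta_L$ and $f=s\ell-\Lambda_s$, together with \eqref{eq:kkt}, gives $sE_\eta\ell+C\leq I(\eta)$. Hence $C\leq I(\eta)+y$, and so $C\leq R(y)+y$. Conversely, for $y=-\Lambda'(s)\geq0$,
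\[
R(y)+y\leq I(\eta_s)+y\leq D(\eta_s\|\pi\otimes\alpha)+y=D(\eta_s\|\bar q)=C.
\]

(b) Let $p_1,\dots,p_N$ be the chosen product densities and $\Pi=\pi^{\otimes d}$, and let $\Gamma$ be as in the proof of Theorem~\ref{thm:clt}. Multiplying \eqref{eq:kkt} over the coordinates gives $\int\Pi^{1-s}p_n^se^\Gamma\leq1$ for each $n$. Put $A=\{\Gamma>\log(dN)\}$. Since $\Pi\wedge p_n\leq\Pi^{1-s}p_n^s$,
\[
\int\Pi\wedge\sum_np_n\leq\Pi(A^c)+\sum_{n=1}^N\int_A\Pi^{1-s}p_n^s\leq\Pi(A^c)+\frac1d.
\]
The right side does not depend on the labels and tends to $\Phi(c/\sigma)$. Now apply Lemma~\ref{lem:hit}.

For existence, regard $\Lambda$ as a function of $(\alpha,s)$ on the product of the simplex and $[0,1]$. It is continuous, because $|\Lambda_s(x)|\leq\max_l|\ell(x,l)|$, and it is concave in $\alpha$ and convex in $s$. It therefore has a saddle point $(\alpha,s_*)$. Fix $l$ and let $Y=\exp\{s_*\ell(X,l)-\Lambda_{s_*}(X)\}$ with $X\sim\pi$. Comparing $\alpha$ with $(1-h)\alpha+h\delta_l$ gives $E\{h^{-1}\log(1-h+hY)\}\leq0$ for $0<h\leq1$. As $h$ decreases to zero, the integrand increases from the integrable variable $\log Y$ to $Y-1$. Monotone convergence gives $EY\leq1$, which is \eqref{eq:kkt}.
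\end{proof}

\subsection*{Proof of Theorem \ref{thm:cons}}

Throughout, the functions $r_l$ are set to zero where $\pi=0$.

\begin{proof}[Proof of (a)]
We may assume that $t\geq5N$. Write $\gamma=1-\err(\Zh)$, and let $\mathcal W$ be the convex set of measurable functions $w:\mathcal L\to[t^{-2},1/(2N)]$ with $\int w\,d\alpha\leq2t^{-2}$.

\emph{Step 1: a random label distribution that is hard to tell from $\alpha$.} Fix $w\in\mathcal W$. Let $\{U_i\}$ be a Poisson process on $\mathcal L$ with the finite intensity measure $\alpha(dl)/w(l)$, and set
\[
\nu=\sum_iw(U_i)\delta_{U_i},\qquad T=\nu(\mathcal L).
\]
The $N$th factorial moment measure of a Poisson process is the $N$th power of its intensity \citep[Chapter~4]{LP}. The terms of $\nu^{\otimes N}$ with distinct indices thus have mean $\alpha^{\otimes N}$, so that
\begin{equation}\label{eq:dom}
E\nu^{\otimes N}\geq\alpha^{\otimes N}
\end{equation}
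as measures. Using $e^y-1-y\leq y^2$ on $[0,1]$, we also have
\[
ET^{2N}\leq Ee^{2N(T-1)}=\exp\int\frac{e^{2Nw}-1-2Nw}w\,d\alpha\leq e^{8N^2/t^2}\leq1+\frac{16N^2}{t^2}.
\]
Since $ET^N\geq(ET)^N=1$, it follows that $E(T^N-1)^2\leq16N^2/t^2$, and so $E|T^N-1|\leq4N/t$.

\emph{Step 2: from the estimator to a function $r$.} Let $\phi(l_{1:N})$ be the mean of $1\wedge(\Zh/Z)$ given the labels. When $T>0$, apply Lemma~\ref{lem:hit} with the label distribution $\nu/T$. Writing $S=N\sum_iw(U_i)q_{U_i}$, we obtain
\[
\int\phi\,d\nu^{\otimes N}\leq T^N\int\pi\wedge(S/T)\,d\mu\leq\max(1,T^N)\int\pi\wedge S\,d\mu.
\]
When $T=0$ the left side vanishes. Taking expectations and using \eqref{eq:dom} gives
\[
\gamma\leq E\int\pi\wedge S\,d\mu+4N/t.
\]
Where $\pi(x)>0$, define
\[
h_l(x)=\frac1{w(l)}\wedge\frac{Nq_l(x)}{\pi(x)},\qquad
r_l(x)=\frac{h_l(x)}{\max\{1,\int h_k(x)\alpha(dk)\}}.
\]
Capping each term of $S/\pi$ at one and applying Jensen's inequality,
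\[
E\Bigl\{1\wedge\frac{S(x)}{\pi(x)}\Bigr\}\leq1\wedge E\sum_iw(U_i)h_{U_i}(x)=1\wedge\int h_l(x)\alpha(dl)=\int r_l(x)\alpha(dl).
\]
Hence $r$ belongs to the set
\[
\mathcal R=\Bigl\{r:\ 0\leq r_l\leq t^2\wedge\frac{Nq_l}\pi,\quad\int r_l\,\alpha(dl)\leq1,\quad m(r)\geq\gamma-\frac{4N}t\Bigr\},
\]
which does not depend on $w$. Moreover $w(l)r_l\leq1$, so
\[
F(r,w):=\int w(l)\|r_l\|_2^2\,\alpha(dl)\leq m(r)\leq1.
\]

\emph{Step 3: one function $r$ for all $w$.} With its constraints read almost everywhere, $\mathcal R$ is a closed, bounded and convex subset of $L^2(\pi\otimes\alpha)$, and hence weakly compact. We use the minimax theorem of \citet{Fan}: if a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then the minimum over the first commutes with the supremum over the second. Here $F$ is affine in $w$. It is convex and norm-continuous in $r$, and hence weakly lower semicontinuous. By Step~2 there is therefore a single $r\in\mathcal R$ with $F(r,w)\leq1$ for all $w\in\mathcal W$. After a change on a null set, it satisfies the constraints everywhere.

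Let $B=\{l:\|r_l\|_2>t\}$. If $\alpha(B)\geq2N/t^2$, the function $w$ equal to $t^{-2}/\alpha(B)$ on $B$ and to $t^{-2}$ elsewhere lies in $\mathcal W$ and has $F(r,w)>1$. Hence $\alpha(B)<2N/t^2$. Setting $r_l=0$ for $l\in B$ produces a function satisfying \eqref{eq:Gp} with $p=2$. Since $\|r_l\|_1\leq N$, this reduces $m(r)$ by at most $2N^2/t^2\leq N/t$. Thus $G_2(t)\geq\gamma-5N/t$.
\end{proof}

\begin{proof}[Proof of (b)]
If $14(t/N)^{1/3}\geq1$, take $\Zh=0$. Otherwise let $n=\lfloor N/4\rfloor\geq N/8$ and $\varepsilon=(t/n)^{1/3}$, so that $n\geq2$ and $\varepsilon\leq2(t/N)^{1/3}<1/7$. Choose $r$ satisfying \eqref{eq:Gp} with $p=2$ and with $g:=m(r)\geq G_2(t)-(t/N)^{1/3}$. Put $k(l,l')=\int r_lr_{l'}\,d\pi$ and $\lambda=g+4\varepsilon<2$.

For an input $\tilde\pi'$ and a batch of $n$ pairs, define
\[
A=\frac1n\sum_{i=1}^n\frac{\{\tilde\pi'(X_i)\pi(X_i)\}^{1/2}\,r_{L_i}(X_i)}{q_{L_i}(X_i)},\qquad
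B=\frac1{n(n-1)}\sum_{i\neq j}k(L_i,L_j).
\]
Compute $A_1,A_2,B_1,B_2$ from four disjoint batches and return
\[
\Zh=\lambda^{-1}A_1A_2\,\ind(B_1\leq g+2\varepsilon)\,\ind(B_2\leq g+2\varepsilon).
\]

\emph{The estimator is conservative.} Fix $(\tilde\pi',\alpha')$ and write $Z'=\int\tilde\pi'd\mu$, $\rho=\int r_l\,\alpha'(dl)$ and $b=\|\rho\|_2^2$. By the Cauchy--Schwarz inequality,
\[
EA=\int(\tilde\pi'\pi)^{1/2}\rho\,d\mu\leq(Z'b)^{1/2}.
\]
Let $k_1(l)=\int r_l\rho\,d\pi$. Under independent labels from $\alpha'$, both $k$ and $k_1$ have mean $b$, and $0\leq k\leq t^2$, $0\leq k_1\leq tb^{1/2}$. Thus $EB=b$, and the variance formula for $U$-statistics \citep{Hoeffding} gives
\begin{equation}\label{eq:ustat}
\var B=\frac{4(n-2)\var k_1+2\var k}{n(n-1)}\leq\frac{4tb^{3/2}}n+\frac{4t^2b}{n^2}=4\varepsilon^3\bigl(b^{3/2}+\varepsilon^3b\bigr).
\end{equation}
If $b\leq\lambda$, then $E\Zh\leq Z'b/\lambda\leq Z'$. If $b>\lambda$, then $b-g-2\varepsilon\geq2\varepsilon b/\lambda$, and Chebyshev's inequality yields
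\[
P(B\leq g+2\varepsilon)\leq\varepsilon\lambda^2\bigl(b^{-1/2}+\varepsilon^3b^{-1}\bigr)
\leq\varepsilon\bigl(\lambda^{3/2}+\varepsilon^3\lambda\bigr)(\lambda/b)^{1/2}\leq(\lambda/b)^{1/2}.
\]
By independence of the batches, $E\Zh\leq\lambda^{-1}Z'b\,(\lambda/b)=Z'$ in this case too.

\emph{The error at $(\tilde\pi,\alpha)$.} Now $\rho\leq1$, so $b\leq g\leq1$. By \eqref{eq:ustat}, each indicator vanishes with probability at most $\varepsilon(1+\varepsilon^3)$. The variable $A_j/Z^{1/2}$ has mean $g$ and is a sum of independent terms in $[0,\varepsilon^3]$. By \eqref{eq:basic}, $Y_j=g\wedge(A_j/Z^{1/2})$ has mean at least $g-\varepsilon^{3/2}/2$. The inequality $y^2\geq g^2+2g(y-g)$ then gives $E(Y_1Y_2)\geq g^2-g\varepsilon^{3/2}$. Since $Y_1Y_2/\lambda\leq1$ and $g^2/\lambda\geq g-4\varepsilon$,
\[
1-\err(\Zh)\geq\frac{g^2-g\varepsilon^{3/2}}\lambda-2\varepsilon(1+\varepsilon^3)
\geq g-6\varepsilon-\varepsilon^{3/2}-2\varepsilon^4\geq g-\tfrac{13}2\varepsilon.
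\]
The right side is at least $G_2(t)-14(t/N)^{1/3}$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $t=5N/\varepsilon$ and $t'=t^2/\varepsilon\geq t$. If $r$ satisfies \eqref{eq:Gp} with $p=2$ at level $t$, then $r\wedge t'$ satisfies it with $p=\infty$ at level $t'$. Since $(r-t')_+\leq r^2/(4t')$, we get $G(t')\geq G_2(t)-\varepsilon/4$. Also $t'/M\leq\varepsilon^2$. Theorem~\ref{thm:upper} and part (a) now give
\[
\err(\Zh_{BH})\leq1-G_2(t)+\tfrac54\varepsilon\leq\err(\Zh)+\tfrac94\varepsilon.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:half}}
\begin{proof}
For $\eta_X=\pi$, the chain rule gives $D(\eta\|\pi\otimes\alpha)=D(\eta_L\|\alpha)+I(\eta)$. Hence $C_1=C$ by Proposition~\ref{prop:var}. Next, $D(\eta\|\bar q)$ is at least as large as both $D(\eta_L\|\alpha)$ and $D(\pi\|\psi)$, and it equals the latter at $\eta_1$. Hence $C_0=D(\pi\|\psi)$. Finally,
\[
C_{1/2}=\inf_{\eta_X=\pi}\max\{J(\eta),D(\eta\|\bar q)\},\qquad
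J(\eta)=\tfrac12D(\eta\|\pi\otimes\alpha)+\tfrac12D(\eta_L\|\alpha).
\]
Let $t=e^{d\beta'}$, with $\beta'$ strictly between $\beta$ and $C_{1/2}$. By Theorem~\ref{thm:cons}, it suffices to show that in dimension $d$ we have $G_2(t)\to1$ if $\beta'>C_{1/2}$, and $G_2(t)\to0$ if $\beta'<C_{1/2}$. We write $\Pi=\pi^{\otimes d}$, and $Q_l$ for the proposal with label $l\in\mathcal L^d$.

\emph{The case $\beta'>C_{1/2}$.} Choose $\eta$ with $\eta_X=\pi$, $J(\eta)<\beta'$ and $D(\eta\|\bar q)<\beta'$. Let $f_l(x)$ be a density of $\eta^{\otimes d}$ with respect to $\Pi\otimes\alpha^{\otimes d}$, chosen to integrate to one in $l$ for every $x$. Define
\[
r_l=f_l\,\ind\bigl(\Pi f_l\leq tQ_l,\ f_l\|f_l\|_1\leq t^2\bigr).
\]
The first two constraints in \eqref{eq:Gp} are immediate. For the third, $\|r_l\|_2^2\leq(t^2/\|f_l\|_1)\|f_l\|_1=t^2$ when $0<\|f_l\|_1<\infty$, and $\|r_l\|_2=0$ otherwise. Under $\eta^{\otimes d}$, the law of large numbers gives
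\[
\frac1d\log\frac{\Pi(X)f_L(X)}{Q_L(X)}\to D(\eta\|\bar q),\qquad
\frac1d\log\{f_L(X)\|f_L\|_1\}\to2J(\eta).
\]
As $m(r)$ is the $\eta^{\otimes d}$-probability of the event in the indicator, $m(r)\to1$.

\emph{The case $\beta'<C_{1/2}$.} Suppose that along a subsequence there are functions $r$ satisfying \eqref{eq:Gp} with $p=2$ and with $g=m(r)$ bounded away from zero. Let $\zeta$ have density $r/g$ with respect to $\Pi\otimes\alpha^{\otimes d}$. The first two constraints give
\[
D(\zeta_X\|\Pi)\leq\log(1/g),\qquad D(\zeta\|\bar q^{\otimes d})\leq\log(t/g).
\]
By Jensen's inequality and the third constraint,
\begin{align*}
D(\zeta\|\Pi\otimes\alpha^{\otimes d})+D(\zeta_L\|\alpha^{\otimes d})
&=E_\zeta\log\frac{r_L(X)\|r_L\|_1}{g^2}\\
&\leq\log\int\frac{\|r_l\|_2^2\|r_l\|_1}{g^3}\,\alpha^{\otimes d}(dl)\leq2\log(t/g).
\end{align*}
Let $\bar\zeta$ be the average of the $d$ one-coordinate marginals of $\zeta$. Divergence from a product measure is superadditive over coordinates, and divergence is convex, so
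\[
D(\bar\zeta_X\|\pi)\to0,\qquad\max\{J(\bar\zeta),D(\bar\zeta\|\bar q)\}\leq\beta'+o(1).
\]
Give $\mathcal X$ and $\mathcal L$ Polish topologies that generate their $\sigma$-fields. Divergence from a fixed law is then lower semicontinuous and has compact sublevel sets for weak convergence \citep[Lemma~1.4.3]{DE}. The laws $\bar\zeta$ therefore have a limit point $\eta$ with $\eta_X=\pi$ and $\max\{J(\eta),D(\eta\|\bar q)\}\leq\beta'$. This contradicts $\beta'<C_{1/2}$.

\emph{Strict inequality.} Suppose that $C_0<C_1$, so that $s_*<1$ and $\Lambda$ is not affine. If $I(\eta_{s_*})$ were zero, $q_l(x)$ would factorise almost everywhere into a function of $x$ and a function of $l$. Being probability densities, $\alpha$-almost all the proposals would then coincide, and $\Lambda$ would be affine. Hence $I(\eta_{s_*})>0$, and
\[
J(\eta_{s_*})=C-\tfrac12I(\eta_{s_*})<C,\qquad D(\eta_{s_*}\|\bar q)=C.
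\]
On the other hand $J(\eta_1)<\infty$ and $D(\eta_1\|\bar q)=C_0<C$. By convexity, both functionals are smaller than $C$ at $(1-h)\eta_{s_*}+h\eta_1$ for small $h>0$. Therefore $C_{1/2}<C_1$.
\end{proof}

\end{document}
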